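# When Is Classical Initialization Lossless in a Group VSA?

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector symbolic architecture (VSA) usually builds its hypervectors by binding and permuting independent random vectors. In binary hyperdimensional computing, this classical initialization misses some similarity matrices that the architecture can express. We ask which finite group VSAs share this limitation, and give an exact answer. Classical initialization approximates every expressible matrix if and only if the last term of the group's lower central series is as expressive as the whole group. Thus every VSA over a nilpotent group loses expressivity, and no VSA over a perfect group does. We also measure the loss. For the standard cyclic VSA with $q$ symbols, the worst-case entrywise error is $\Theta(1/q)$, and it does not tend to zero if the only permutations are shifts. For odd $q$, one extra bit per coordinate removes the loss. With one-hot similarity and prime $q$, the error is exactly $2^{1-q}q/(q-1)$. Finally, when all random vectors must be uniform, a group carries a lossless VSA exactly when it is not solvable.

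## 1 Introduction

Hyperdimensional computing (HDC) represents data by long binary vectors and manipulates them with a few highly parallel operations (Kanerva, 2009). Yu et al. (2022) proposed to judge such a system by the similarity matrices that its hypervectors can express. They also introduced finite group VSAs, in which the entries belong to a finite group and binding is multiplication.

Their analysis found two limits of binary HDC. The first comes from the symbols: some matrices are not expressible at all. The second comes from initialization: some expressible matrices cannot be approached in expectation by binding and permuting independent random vectors. They addressed the first by changing the group, and the second by sampling correlated hypervectors with random Fourier features (RFF).

This leaves a natural question. *Can changing the group remove the second limit too, and if so, for which VSAs?*

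In this work we answer this question for every finite group and every similarity function on it. The obstruction lies in the nilpotent quotients of the group. Commutativity is not the dividing line: the quaternion group of order 8 has the limitation, while the binary icosahedral VSA of Yu et al. does not.

Our contributions are the following.

- We give a necessary and sufficient condition for classical initialization to be lossless. It can be checked by a finite linear program (Theorem 4.2).
- For groups with cyclic abelianization, we show that a lossless VSA needs no permutations, and only $O(\log\log n)$ random vectors to encode $n$ entities at fixed accuracy (Theorem 4.4).
- We find the exact loss of binary HDC and its one-hot analogues of prime order, and the order of the loss of the standard cyclic VSA (Theorems 5.1 and 5.2).
- We determine which groups carry a lossless VSA when the random vectors must be uniform (Theorem 6.2).

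## 2 Related Work

**Initialization.** The closest result is Lemma 4.2 of Yu et al. (2022). It gives a $3\times3$ matrix that binary HDC expresses, but that classical initialization misses by at least $1/3$ in some entry. Kernel-based encodings (Rahimi and Recht, 2007; Frady et al., 2021) shape similarities through the sampling distribution. Yeung et al. (2024) study non-commutative binding of unitary matrices. We know of no earlier analysis of the initialization limit over general finite groups.

**Computing with groups.** Commutators can simulate Boolean gates (Maurer and Rhodes, 1965; Barrington, 1989). Barrington, Straubing and Thérien (1990) showed that programs over nilpotent groups behave like polynomials of bounded degree, whereas non-nilpotent groups can compute AND. Our constructions use their commutator idea. Our lower bounds concern approximate sampling from arbitrarily biased inputs, where only the average similarities are prescribed.

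**Word maps.** For uniform inputs, the probability that a word is trivial is bounded away from zero exactly when the group is solvable (Abért, 2006; Nikolov and Segal, 2007). The nilpotent case is due to Amit (see Abért, 2006). Section 6 adapts these results. Our main theorem needs a bound for biased inputs, whose components at different primes can be dependent. We obtain it by combining a zero-sum Ramsey argument in the style of Caro (1994) with random hashing of variables, as used by Bafna, Srinivasan and Sudan (2020).

## 3 Background on Group VSAs

**Similarity.** A finite group VSA consists of a finite group $G$ and a similarity $\mathcal S(g,h)=s(g^{-1}h)$. The similarity is real, symmetric, positive semidefinite, and invariant under multiplication on either side. It satisfies $s(1)=1$ and $\sum_g s(g)=0$. Hypervectors lie in $G^D$. They are bound entrywise, and their similarity is the average over coordinates. Bundling plays no role here.

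**Expressivity.** For $x\in G^n$, write $\mathcal S[x]=(\mathcal S(x_i,x_j))_{ij}$. For a subgroup $H$, let
$$\mathcal E_n(H)=\operatorname{conv}\{\mathcal S[x]:x\in H^n\}.$$
The polytope $\mathcal E_n(G)$ is the set of $n\times n$ matrices that the VSA can express.

**Definition 1.** A subgroup $H$ is *fully expressive* if $\mathcal E_n(H)=\mathcal E_n(G)$ for all $n$.

This property is the feasibility of one linear program.

**Lemma 3.1.** *$H$ is fully expressive if and only if some random map $f:G\to H$ satisfies $\mathbb E\,\mathcal S(f(g),f(h))=\mathcal S(g,h)$ for all $g,h$. This holds whenever $s$ vanishes outside $H$.*

**Initialization.** We extend the binary model of Yu et al. directly.

**Definition 2.** A *classical initialization* chooses a dimension $D$ and samples finitely many base vectors $u_k\in G^D$. All entries are independent, and those of $u_k$ have a common law $\mu_k$. It forms $v_1,\dots,v_n$ by fixed compositions of binding and coordinate permutations. The *loss* of the VSA is
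$$\lambda=\sup_n\ \sup_{\mathbf M\in\mathcal E_n(G)}\ \inf_{\text{initializations}}\ \max_{i,j}\big|\mathbf M_{ij}-\mathbb E\,\mathcal S(v_i,v_j)\big|.$$
The VSA is *lossless* if $\lambda=0$. We write $\lambda_{\rm shift}$ when only cyclic shifts are allowed as permutations, and $\lambda_{\rm unif}$ when every $\mu_k$ must be uniform.

Point masses give constant base vectors. Inverses are available as powers.

## 4 Nilpotent Quotients and the Limits of Initialization

Permutation distributes over binding, so every entry has the form
$$v_i(d)=\prod_t u_{k_{it}}(\pi_{it}(d)).\tag{1}$$
Fix a most likely value $a_k$ of each $\mu_k$. We call $r_i=\prod_t a_{k_{it}}$ the *reference value* of $v_i$. It does not depend on the coordinate $d$.

In a nilpotent group, no amount of binding makes the reference value arbitrarily unlikely.

**Lemma 4.1.** *For every finite nilpotent group $H$ and integer $q\ge2$, there is $\delta(H,q)>0$ with the following property. Let $X_1,\dots,X_J$ be independent, finitely valued random variables with $\mathbb P(X_j=a_j)\ge1/q$. Let $w(x)=f_1(x_{j_1})\cdots f_T(x_{j_T})$, where the $f_t$ are arbitrary maps into $H$ and indices may repeat. Then*
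$$\mathbb P\big(w(X)=w(a)\big)\ge\delta(H,q).$$

Put $\gamma_1=G$ and $\gamma_{m+1}=[\gamma_m,G]$. The *nilpotent residual* $N=\bigcap_m\gamma_m$ is the smallest normal subgroup with nilpotent quotient. Our main result says that Lemma 4.1, applied to $G/N$, is the only obstruction.

**Theorem 4.2.** *A finite group VSA is lossless if and only if its nilpotent residual $N$ is fully expressive. In that case, uniform and constant base vectors suffice.*

For two classes of groups, the similarity function does not matter.

**Statement 4.3.** *Let $G$ be a nontrivial finite group. Every VSA on $G$ is lossless if and only if $G$ is perfect, that is, $G=[G,G]$. No VSA on $G$ is lossless if and only if $G$ is nilpotent.*

### 4.1 Binding without permutation

The construction behind Theorem 4.2 uses permutations that fix most coordinates, whereas hardware usually provides shifts. For many groups, no permutation is needed.

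**Theorem 4.4.** *Suppose the VSA is lossless and $G/[G,G]$ is cyclic. Let $\mathbf M\in\mathcal E_n(G)$ and $0<\varepsilon<1$. Binding alone achieves $\mathbf M$ in expectation within entrywise error $\varepsilon$, starting from constant vectors and*
$$m=\big\lceil\log_2\!\big(4\varepsilon^{-2}\ln(2n)\big)\big\rceil$$
*random vectors. Each hypervector takes $O_G(4^m)$ bindings.*

The coordinates in this construction are independent, so the sampled similarity matrix also concentrates as $D$ grows.

### 4.2 Examples

**Statement 4.5.**

1. *For odd $q\ge3$, the dihedral group of order $2q$ in $O(2)$, with $s(g)=\frac12\operatorname{tr}g$, is lossless. It expresses the same matrices as the standard cyclic VSA, which is $\mathbb Z_q$ with $s(x)=\cos(2\pi x/q)$.*
2. *The symmetric group $\operatorname{Sym}(m)$, with $s(g)=(\operatorname{fix}(g)-1)/(m-1)$, is lossless for every $m\ge3$.*
3. *Among nontrivial finite groups of unit quaternions, with $s(g)=\operatorname{Re}g$, only the binary icosahedral group is lossless.*

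Theorem 4.4 applies to all these lossless examples. The first shows a benefit of non-commutativity that expressivity does not detect. The extra reflection bit adds no similarity matrices, but it lets binding approach all the existing ones.

## 5 The Loss of Cyclic Group VSAs

Every VSA on $\mathbb Z_q$ has positive loss. Its size depends strongly on the similarity.

The *one-hot* similarity has $s(0)=1$ and $s(x)=-1/(q-1)$ otherwise. It is a centered form of the similarity of sparse block codes, and $q=2$ gives binary HDC.

**Theorem 5.1.** *For prime $q$, the one-hot VSA on $\mathbb Z_q$ has*
$$\lambda=\frac{q}{q-1}\,2^{1-q}.$$

For binary HDC, this raises the lower bound $1/3$ of Yu et al. to the exact value $1$. Independent uniform hypervectors already have error at most $1$. In the worst case, therefore, binary classical initialization does no better than ignoring the target.

For the standard cyclic VSA, the kind of permutation matters.

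**Theorem 5.2.** *The standard cyclic VSA on $\mathbb Z_q$ satisfies*
$$\frac1{7q}-\frac5{q^2}\le\lambda\le\frac{\pi^2}{q},\qquad \lambda_{\rm shift}\ge\frac14-\frac5{q^2}.$$
*Hence $\lambda=\Theta(1/q)$ and $\lambda_{\rm shift}=\Theta(1)$.*

Lemma 4.1 is too weak for these lower bounds. We use a topological obstruction whose constant depends neither on $q$ nor on the number of base vectors.

**Lemma 5.3.** *Let $W=-W$ be a finite subset of the sphere $\mathbb S^{2q}$ whose open caps of radius $\rho$ cover the sphere. For $x\in W$, let $\Xi_x=\xi_{x,1}\otimes\cdots\otimes\xi_{x,J}$ be a tensor product of unit vectors in $\mathbb C^q$, with $\Xi_{-x}=-\Xi_x$. Then some $x,y\in W$ have $\angle(x,y)<2\rho$ and $\operatorname{Re}\langle\Xi_x,\Xi_y\rangle<3/4$.*

## 6 Initializing from Uniform Vectors Only

Many systems draw every base vector uniformly. The obstruction then extends to solvable quotients. For one word, the next lemma is due to Nikolov and Segal (2007).

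**Lemma 6.1.** *For every finite solvable group $H$ and every $n$, there is $\delta>0$ such that any $n$ words in independent uniform elements of $H$ are all trivial with probability at least $\delta$.*

Let $P$ be the last term of the derived series of $G$. It is the smallest normal subgroup with solvable quotient.

**Theorem 6.2.**

1. *If $\lambda_{\rm unif}=0$, then $P$ is fully expressive.*
2. *The converse holds if $P$ is the unique minimal normal subgroup of $G$ and $s$ is invariant under automorphisms.*
3. *Some VSA on $G$ has $\lambda_{\rm unif}=0$ if and only if $G$ is not solvable.*

## 7 Conclusion

Classical initialization is lossless exactly when the nilpotent residual already supplies every expressible similarity matrix. Groups with identical expressivity can therefore differ sharply in what binding can build.

Two refinements remain open. We have no exact criterion for $\lambda_{\rm shift}=0$ when the abelianization is not cyclic, or for $\lambda_{\rm unif}=0$ in general. We have not run experiments, and we do not claim that our constructions are cheaper than RFF.

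## Appendix: Proofs

### Proof of Lemma 3.1

Such a random map exists exactly when the full matrix $(\mathcal S(g,h))_{g,h\in G}$ lies in $\mathcal E_{|G|}(H)$. Given the map, applying it to the entries of any $x\in G^n$ shows that $\mathcal S[x]\in\mathcal E_n(H)$.

Suppose $s$ vanishes outside $H$. Then it has mean zero on $H$. For each left coset representative $t$, draw an independent uniform $b_t\in H$, and set $f(th)=b_th$. Similarities within a coset are preserved. Between different cosets, the original similarity and the new expected similarity are both zero. ∎

### Proof of Lemma 4.1

Assume $H\ne1$, and write it as the product of its Sylow subgroups $H_p$. Let $R=\prod_p\mathbb F_p[H_p]$, and let $I$ be the product of the augmentation ideals. Then $H$ embeds in $1+I$. The augmentation ideal of a finite $p$-group over $\mathbb F_p$ is nilpotent, so $I^{c+1}=0$ for some $c\ge1$.

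Set $L=|R|\,c!$. For $1\le j\le c$, the number $\binom Lj=\frac Lj\binom{L-1}{j-1}$ is divisible by $|R|$. By Ramsey's theorem, there is a multiple $m_0$ of $L$ with the following property: if the subsets of size at most $c$ of an $m_0$-set are colored by $R$, then on some $L$-subset the color depends only on size. Put $m=qm_0$.

**A coupling.** The law of $X_j$ is a mixture of the point mass at $a_j$, with weight $1/q$, and some law $\nu_j$. Independently draw $Y_j\sim\nu_j$ and uniform labels $\ell_j\in[m]$. For $A\subseteq[m]$, let $X^A_j=Y_j$ if $\ell_j\in A$, and $X_j^A=a_j$ otherwise. For each fixed $A$ of size $m-m_0$, the tuple $X^A$ has the law of $X$.

**Bounded degree.** Fix the $Y_j$ and the labels. Each factor of $w(X^A)$ equals
$$f_t(a_{j_t})+\mathbf 1[\ell_{j_t}\in A]\,\big(f_t(Y_{j_t})-f_t(a_{j_t})\big).$$
The difference lies in $I$, so terms of the expanded product with more than $c$ differences vanish. Hence
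$$w(X^A)=\sum_{B\subseteq A}b_B,$$
where $b_B\in R$, and $b_B=0$ for $|B|>c$.

**Returning to the reference value.** Suppose $|A|<m-m_0$. For $C$ disjoint from $A$, put $b'_C=\sum_{B\subseteq A}b_{B\cup C}$. Choose an $L$-set $A'$ outside $A$ on which $b'_C=\beta_{|C|}$ for $1\le|C|\le c$. Then
$$w(X^{A\cup A'})-w(X^A)=\sum_{j=1}^c\binom Lj\beta_j=0.$$
Starting from the empty set and repeating, we reach a set $A$ of size exactly $m-m_0$ with $w(X^A)=w(a)$.

Such a set exists for every outcome of the coupling. A union bound gives $1\le\binom m{m_0}\mathbb P(w(X)=w(a))$. ∎

### Proof of Theorem 4.2

**Necessity.** Let $K=\{g:s(g)=1\}$. Since $\mathcal S$ is an invariant Gram matrix of unit vectors, $K$ is a normal subgroup and $s$ is constant on its cosets. Thus $\mathcal E_n(NK)=\mathcal E_n(N)$. Put $H=G/NK$, which is nilpotent, and $\Delta=\min_{g\notin K}(1-s(g))>0$.

Assume $\lambda=0$, and let $V=\mathcal S[x]$ be a vertex of $\mathcal E_n(G)$. It suffices to prove $V\in\mathcal E_n(N)$.

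In $G^T$, take the constant vectors with values $x_1,\dots,x_n$. Join the first to each of the others by a path that changes one entry at a time. Neighbors on these paths have similarity at least $1-2/T$. Choose an initialization that approximates the similarity matrix of this whole family within $1/T$. Let $v_1,\dots,v_n$ correspond to the constant vectors.

Suppose neighbors $i,j$ have $r_i^{-1}r_j\notin NK$. Apply Lemma 4.1 in $H$, using (1), with the base entries as variables. For every $d$, we get $v_i(d)^{-1}v_j(d)\notin NK$ with probability at least $\delta(H,|G|)$. Therefore
$$3/T\ge1-\mathbb E\,\mathcal S(v_i,v_j)\ge\Delta\,\delta(H,|G|).$$
This is impossible for large $T$. Following the paths, we conclude that $r_1,\dots,r_n$ lie in one coset of $NK$.

Now apply Lemma 4.1 in $H^n$. For every $d$, the entries $v_1(d),\dots,v_n(d)$ all lie in that coset with probability at least $\delta'=\delta(H^n,|G|)$. When they do, their similarity matrix belongs to $\mathcal E_n(N)$. The expected similarity matrix of $v_1,\dots,v_n$ therefore lies in
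$$\delta'\mathcal E_n(N)+(1-\delta')\mathcal E_n(G).\tag{2}$$
This set is compact and does not depend on $T$, so it contains $V$. Since $V$ is a vertex and $\delta'>0$, we obtain $V\in\mathcal E_n(N)$.

**Sufficiency.** Approximate the target by the similarity matrix of $z_1,\dots,z_n\in N^D$. Repeat every coordinate twice, so that the coordinates split into pairs on which each $z_i$ is constant.

For a pair $B$ and $g\in N$, we build a hypervector that equals $1$ outside $B$, and equals $g$ on $B$ with probability arbitrarily close to one. Binding finitely many such vectors gives all the $z_i$ with probability arbitrarily close to one.

Let $\Pi$ swap the two coordinates of $B$ and fix the rest. For uniform base vectors $u_1,\dots,u_m$, put $y_t=u_t^{-1}(\Pi u_t)$. Each $y_t$ equals $1$ outside $B$. At each $d\in B$, the values $y_1(d),\dots,y_m(d)$ are independent and uniform.

The subgroup $\gamma_m\supseteq N$ is generated by the left-normed commutators $[x_1,\dots,x_m]$. So $g$ is a product of at most $|G|$ of them. In each commutator, replace $x_t$ by the hypervector $x_ty_t$, and call the resulting product $p$.

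Outside $B$ we have $p=g$. At $d\in B$, a commutator is trivial as soon as one of its arguments is, so
$$\mathbb P(p(d)\ne1)\le|G|(1-1/|G|)^m.$$
For large $m$, the hypervector $gp^{-1}$ is as required. ∎

### Proof of Statement 4.3

A subgroup on which $s=1$ expresses only all-ones matrices, so it is not fully expressive.

If $G$ is perfect, then $N=G$ and every VSA is lossless. Otherwise, let $s$ be the real part of a nontrivial one-dimensional character. It equals $1$ on $N$, so this VSA is not lossless.

If $G$ is nilpotent, then $N=1$ and no VSA is lossless. Otherwise, define
$$s_N(1)=1,\qquad s_N=-\tfrac1{|N|-1}\ \text{ on }N\setminus\{1\},\qquad s_N=0\ \text{ outside }N.\tag{3}$$
This is a class function of mean zero. Its similarity matrix is block diagonal, with Gram matrices of regular simplices as blocks, so it defines a VSA. By Lemma 3.1 and Theorem 4.2, that VSA is lossless. ∎

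### Proof of Theorem 4.4

First, $G$ is generated by the conjugates of one element $g$ (see Kutzko, 1976). Indeed, the quotient of $G$ by the intersection of its maximal normal subgroups is a product of simple groups. The Abelian factors have distinct prime orders, because $G/[G,G]$ is cyclic. An element $g$ that is nontrivial in every factor therefore lies in no maximal normal subgroup.

It follows that $\gamma_m$ is generated by the commutators $[g^{c_1},\dots,g^{c_m}]$, where $g^c=c^{-1}gc$.

Let $u_1,\dots,u_m$ have entries uniform on $\{1,g\}$, and fix a pattern $b\in\{1,g\}^m$. Put $y_t=u_t$ if $b_t=g$, and $y_t=gu_t^{-1}$ otherwise. Then $y_t(d)=g$ when $u_t(d)=b_t$, and $y_t(d)=1$ otherwise.

Write any $h\in N$ as a product of at most $|G|$ of the commutators above. In each, replace $g$ in the $t$-th argument by $y_t$. The result equals $h$ at coordinates showing the pattern $b$, and $1$ elsewhere. Multiplying over patterns realizes any function $\{1,g\}^m\to N$. Each commutator has length $O_G(2^m)$, so the total length is $O_G(4^m)$.

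By Theorem 4.2, $\mathbf M=\mathbb E\,\mathcal S[x]$ for a random $x\in N^n$. By Hoeffding's inequality, the average over $2^m$ independent samples has entrywise error above $\varepsilon$ with probability at most $n^2\exp(-2^m\varepsilon^2/2)<1$. Fix successful samples and assign one to each pattern. The patterns are equally likely, which proves the claim. ∎

### Proof of Statement 4.5

**1.** For odd $q$, the nilpotent residual is the rotation subgroup. The function $s$ vanishes on reflections and restricts to the standard cyclic similarity. Apply Lemma 3.1 and Theorem 4.2.

**2.** Here $N$ is the alternating group. It contains permutations $\sigma_1,\dots,\sigma_m$ that pairwise disagree at every point. For odd $m$, take the powers of an $m$-cycle. For $m=2k\ge4$, act on $\mathbb Z_k\times\{0,1\}$. Take the maps $\alpha_a(i,b)=(i+a,b)$ and the maps $\beta\alpha_a$, where $\beta$ is an even permutation exchanging the two halves.

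With $i$ uniform in $[m]$, the random map $f(g)=\sigma_{g(i)}$ satisfies Lemma 3.1.

**3.** The binary icosahedral group is perfect, and cyclic groups are nilpotent. For the remaining groups, suppose $N$ is fully expressive, and let $g\in G$ have real part $c\ne0$.

We have $1-2cg+g^2=0$. Write $\mathcal S[(1,g,g^2)]$ as an average of matrices $\mathcal S[y]$ with $y\in N^3$. Positive semidefiniteness forces $y_1-2cy_2+y_3=0$ for every term. Taking the norm of $y_3$ gives $\mathcal S(y_1,y_2)=c$. So $y_1^{-1}y_2\in N$ has the same real part, and hence the same order, as $g$.

This fails in each remaining case:

- For a binary dihedral group, $N$ has odd order, while $-1\in G$.
- For the binary tetrahedral group, $N$ has order 8, while $G$ has an element of order 3.
- For the binary octahedral group, $N$ is binary tetrahedral and has no element of order 8, while $G$ does. ∎

### Proof of Theorem 5.1

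Write $\mathbb Z_q$ additively and put $\delta=2^{1-q}$. The similarity of two hypervectors is $1-\frac q{q-1}h$, where $h$ is their fraction of disagreements. We show that the worst-case error in $h$ is $\delta$.

**Upper bound.** By density, we may take targets $z_1,\dots,z_n\in\mathbb Z_q^D$. Repeat each coordinate $q$ times to form blocks. Let $\Pi_B$ cycle the block $B$ and fix all other coordinates. For a base vector $u$ with Bernoulli$(p)$ entries, set
$$y_{B,p}=u+\Pi_Bu+\dots+\Pi_B^{q-1}u.\tag{4}$$
This is zero outside $B$. On $B$, it is a Binomial$(q,p)$ variable reduced modulo $q$.

Take $v_i=\sum_Bz_i(B)\,y_{B,1/2}$. The binomial variable vanishes modulo $q$ with probability $\delta$. Since $q$ is prime, each disagreement survives with probability $1-\delta$, and no new ones appear.

**Two facts about sums.** Let $X_j\in\mathbb Z_q$ be independent, with most likely values $m_j$, and let $r=\sum m_j$.

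*(a) $\mathbb P(\sum X_j=r)\ge\delta$.* Each law is a mixture of uniform laws on its nonempty superlevel sets. So we may assume that $X_j$ is uniform on a set $A_j\ni m_j$. The polynomial $1-(\sum x_j-r)^{q-1}$ is then not identically zero on $\prod A_j$.

It remains to use a form of the Alon–Füredi (1993) bound: a polynomial of degree at most $k$ that is nonzero somewhere on a grid is nonzero on at least a $2^{-k}$ fraction of it. To see this, let $A$ be the last factor of the grid and reduce modulo $\prod_{a\in A}(x-a)$. Let $e<|A|$ be the largest power of the last variable whose coefficient is not identically zero on the remaining grid. By induction, that coefficient is nonzero on at least a $2^{-(k-e)}$ fraction. Wherever it is nonzero, the polynomial is nonzero on a fraction at least $1-e/|A|\ge1/(e+1)\ge2^{-e}$ of $A$.

*(b) Every value other than $r$ has probability at most $1/2$.* Convolution cannot increase the largest atom. So if the sum has an atom of mass above $1/2$, every summand and partial sum has one. Suppose independent $X,Y$ have atoms of masses $\alpha,\beta>1/2$ at $a,b$. Any value of $X+Y$ other than $a+b$ has probability at most $\alpha(1-\beta)+(1-\alpha)\beta<1/2$. Induction places the large atom of the full sum at $r$.

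**Lower bound.** Take a path from the all-zeros vector to the all-ones vector in $\mathbb Z_q^T$, changing one entry at a time. In any initialization, $v_i(d)-v_j(d)$ is a sum of multiples of independent base entries. The corresponding multiples of the $a_k$ are most likely values, and they sum to $r_i-r_j$.

If two neighbors have different reference values, (b) makes their expected disagreement at least $1/2$, against a target of $1/T$. Otherwise the endpoints have equal reference values, and (a) makes their expected disagreement at most $1-\delta$, against a target of $1$. The error is at least $\min(\delta,\frac12-\frac1T)$, which tends to $\delta$. ∎

### Proof of Lemma 5.3

The idea is that a cluster of nearby product vectors determines a nearby product line continuously. A related geometric fact is that the reach of the Segre manifold is bounded below (Breiding and Eggleston, 2023). We argue directly.

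Suppose the conclusion fails. For $z\in\mathbb S^{2q}$, take weights $t_x(z)$ proportional to $\max(0,\rho-\angle(x,z))$ and summing to one. Define
$$\Theta(z)=\sum_xt_x\Xi_x,\qquad Q_k(z)=\sum_xt_x\,\xi_{x,k}\xi_{x,k}^*.$$
The map $\Theta$ is odd. Each $Q_k$ is even, because $\xi_{x,k}$ and $\xi_{-x,k}$ span the same line.

Any two points of positive weight satisfy $\operatorname{Re}\langle\Xi_x,\Xi_y\rangle\ge3/4$. Hence $\|\Theta\|^2\ge3/4$, and the top eigenvalue $\kappa_k$ of $Q_k$ satisfies
$$\kappa_k\ge\operatorname{tr}Q_k^2=\sum_{x,y}t_xt_y|\langle\xi_{x,k},\xi_{y,k}\rangle|^2\ge\tfrac9{16}.$$
Since $Q_k$ has trace one, this eigenvalue is simple. Applying $1-a\le-\ln a$ to the same expression and summing over $k$ gives $\sum_k(1-\kappa_k)\le\ln(16/9)$.

Let $\zeta_k$ be a unit top eigenvector, and put $\zeta=\bigotimes_k\zeta_k$. Using $\prod a_k\ge1-\sum(1-a_k)$ for $a_k\in[0,1]$, we get
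$$\sum_xt_x|\langle\zeta,\Xi_x\rangle|^2\ge1-\sum_k(1-\kappa_k)\ge1-\ln\tfrac{16}9>\tfrac14.$$
If $\zeta$ were orthogonal to $\Theta$, the left side would be at most $\sum_xt_x\|\Xi_x-\Theta\|^2=1-\|\Theta\|^2\le1/4$. Thus $\langle\zeta,\Theta\rangle$ never vanishes.

The top eigenlines of $Q_k$ form a complex line bundle over $\mathbb{RP}^{2q}$. Since $H^2(\mathbb{RP}^{2q};\mathbb Z)=\mathbb Z_2$, this bundle is either trivial or the complexified tautological bundle. So we can choose $\zeta_k:\mathbb S^{2q}\to\mathbb C^q$ continuously, and either even or odd.

By the Borsuk–Ulam theorem, every continuous odd map $\mathbb S^{2q}\to\mathbb R^{2q}$ has a zero. Hence every $\zeta_k$ is even. But then $\langle\zeta,\Theta\rangle$ is a continuous odd map to $\mathbb C$ without zeros, contradicting the same theorem. ∎

### Proof of Theorem 5.2

**Upper bound.** Use blocks as in (4), and represent $z_i(B)$ in $\{0,\dots,q-1\}$. Set $v_i=\sum_By_{B,z_i(B)/q}$, with a fresh base vector for each pair $(i,B)$.

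Each binomial variable has mean $z_i(B)$ and variance at most $q/4$. For $i\ne j$, the phase difference at a coordinate is therefore $\theta+Y$, where $\theta$ is its target value, $\mathbb EY=0$ and $\mathbb EY^2\le2\pi^2/q$. Taylor's theorem gives $|\mathbb E\cos(\theta+Y)-\cos\theta|\le\pi^2/q$.

**The target for the lower bounds.** Identify the symbols with the $q$-th roots of unity. Take $W$ as in Lemma 5.3, and let $W^+$ contain one point from each antipodal pair. Put $\sigma=\cos(2\pi\lfloor q/2\rfloor/q)\le-1+5/q^2$. The matrix
$$\mathbf M_{xy}=1-(1-\sigma)\angle(x,y)/\pi,\qquad x,y\in W^+,$$
is expressible: assign two symbols of similarity $\sigma$ to the two sides of a random hyperplane.

Suppose an initialization has error $\varepsilon_0$, and put $\varepsilon=\varepsilon_0+5/q^2+2\rho$. Then
$$\pm\mathbb E\,\mathcal S(v_x,v_y)\ge1-\varepsilon\quad\text{whenever }\angle(x,\pm y)<2\rho.\tag{5}$$

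**Shifts.** With only shifts, the joint law of $(v_x(d))_x$ does not depend on $d$. Let $\Xi_x$ be the random variable $v_x(1)$, and put $\Xi_{-x}=-\Xi_x$. Each $\Xi_x$ is a product of unimodular functions of independent variables with at most $q$ values. It is therefore a product unit vector in the tensor product of their $L^2$ spaces, each of which embeds in $\mathbb C^q$. Also $\operatorname{Re}\langle\Xi_x,\Xi_y\rangle=\mathbb E\,\mathcal S(v_x,v_y)$ on $W^+$. Lemma 5.3 and (5) force $\varepsilon>1/4$.

**General permutations.** Draw independent $U_k\sim\mu_k$. Let $\Xi_x$ be the value of (1) when every entry of $u_k$ is replaced by $U_k$, and put $\Xi_{-x}=-\Xi_x$. These are again product unit vectors, and they do not depend on a coordinate.

For a pair in (5), choose $d$ such that $\phi=\mathbb E[\overline{v_x(d)}v_y(d)]$ has $\pm\operatorname{Re}\phi\ge1-\varepsilon$. Write $\overline{v_x(d)}v_y(d)=\prod_jZ_j$, where the $Z_j$ are powers of distinct base entries. Then $\phi=\prod_j\mathbb EZ_j$. Also $\overline{\Xi_x}\Xi_y=\prod_jZ'_j$, where each $Z'_j$ has the law of $Z_j$, although the $Z'_j$ may be dependent.

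Distinct $q$-th roots of unity are at least $4/q$ apart. For such a random root $Z$ and an independent copy $\tilde Z$,
$$\mathbb E|Z-\mathbb EZ|\le\mathbb E|Z-\tilde Z|\le\tfrac q4\mathbb E|Z-\tilde Z|^2=\tfrac q2(1-|\mathbb EZ|^2)\le-q\ln|\mathbb EZ|.$$
Suppose $\varepsilon\le1/(7q)$. Telescoping the product gives
$$|\langle\Xi_x,\Xi_y\rangle-\phi|\le\sum_j\mathbb E|Z'_j-\mathbb EZ_j|\le-q\ln|\phi|\le\frac{q\varepsilon}{1-\varepsilon}\le\frac2{13}.$$
Every pair in (5) then has $\pm\operatorname{Re}\langle\Xi_x,\Xi_y\rangle\ge1-\frac1{14}-\frac2{13}>\frac34$. This contradicts Lemma 5.3, so $\varepsilon>1/(7q)$.

Letting $\rho\to0$ proves both lower bounds. For the finitely many $q$ where they are not positive, Statement 4.3 still gives positive loss. ∎

### Proof of Lemma 6.1

We induct on $|H|$. In a nontrivial finite solvable group, the Fitting subgroup $F$, which is nilpotent and normal, is not contained in the Frattini subgroup. So $H=FH_0$ for a proper subgroup $H_0$. Write the inputs as $f_jh_j$, with independent uniform $f_j\in F$ and $h_j\in H_0$.

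By induction, all $n$ words are trivial on $(h_j)$ with probability bounded below in terms of $H_0$ and $n$. Condition on such a tuple. Each word in $(f_jh_j)$ is now a product of fixed conjugates of the $f_j^{\pm1}$, and it is trivial when all $f_j=1$. Apply Lemma 4.1 in $F^n$ with $q=|F|$. ∎

### Proof of Theorem 6.2

**1.** By (1) and Lemma 6.1 in $G/P$, each tuple $(v_1(d),\dots,v_n(d))$ lies in $P^n$ with probability at least some $\delta'>0$ that depends only on $G$ and $n$. Every expected similarity matrix therefore lies in (2), with $P$ in place of $N$. The same vertex argument shows that $P$ is fully expressive.

**2.** We follow the method of Abért (2006, Lemma 6 and Theorem 3). Choose representatives of the $\operatorname{Aut}(G)$-orbits of generating $m$-tuples. They define surjections $\omega_1,\dots,\omega_R$ from the free group of rank $m$ onto $G$. Their kernels $L_1,\dots,L_R$ are distinct and have equal index.

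For $j\ne i$, the normal subgroup $\omega_i(L_j)$ is nontrivial, so it contains $P$. Consider the iterated commutator of all the $L_j$ with $j\ne i$. It is killed by each such $\omega_j$. Its image under $\omega_i$ contains $P$, since $P=[P,P]$. Hence a word can take arbitrarily prescribed values in $P$ on the $R$ representatives.

As $m\to\infty$, a uniform $m$-tuple generates $G$ with probability tending to one. The orbits of generating tuples have equal size, and $R\to\infty$. By invariance of $s$, the similarity matrix of $n$ word values depends only on the orbit. Assigning tuples in $P^n$ to the orbits in suitable proportions therefore approximates every matrix in $\mathcal E_n(P)=\mathcal E_n(G)$.

**3.** If $G$ is solvable, then $P=1$, and part 1 gives positive loss. Otherwise, take a non-solvable quotient $\bar G$ of least order, and let $\bar P$ be the last term of its derived series. Every nontrivial normal subgroup of $\bar G$ contains $\bar P$, so $\bar P$ is the unique minimal normal subgroup.

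The similarity $s_{\bar P}$ defined as in (3) is invariant under automorphisms, and it makes $\bar P$ fully expressive by Lemma 3.1. Part 2 gives $\lambda_{\rm unif}=0$ on $\bar G$. Pulling this similarity back to $G$ changes neither the expressible matrices nor the uniformly initialized ones. ∎
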